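# Approximate Leave-One-Out for the Nuclear Norm Is Accurate for Every Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the matrix regression estimator

$$
\hat B\in\arg\min_{B\in\mathbb R^{p_1\times p_2}}\ \frac12\sum_{j=1}^n\big(y_j-\langle X_j,B\rangle\big)^2+\lambda\|B\|_*+\frac\eta2\|B\|_F^2, \tag{1}
$$

where $\lambda>0$ and $\eta\ge0$. Approximate leave-one-out (ALO) replaces the $n$ refits of leave-one-out cross validation (LOOCV) by a formula evaluated at one fit. For nonsmooth regularizers in the proportional regime, existing accuracy proofs need Gaussian features, and so exclude matrix completion.

We prove a bound for arbitrary fixed $X_1,\dots,X_n$. If the responses satisfy a density condition, the leverage-weighted mean squared difference between clipped ALO and LOOCV predictions is $O(\sqrt{\min(p_1,p_2)/n})$, up to logarithms. We assume no low rank, incoherence, strong convexity or model for the mean. A lower bound shows that $n\gg\min(p_1,p_2)$ is the exact threshold for accuracy over all designs, again up to logarithms. The quantity behind this threshold is the barrier parameter of the dual ball, and a smoothed form of ALO obeys a similar bound for every norm.

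## 1 Introduction

### 1.1 Motivation

Nuclear norm estimators are usually tuned by cross validation [11, 12]. When the effective number of parameters is comparable to $n$, holding out a whole fold changes the problem, and LOOCV is too expensive. Wang, Zhou, Lu, Maleki and Mirrokni [1] derived a closed-form ALO approximation for (1) with $\eta=0$. They supported it by simulations with Gaussian measurements, and did not bound its distance from LOOCV.

One attraction of cross validation is that it needs no model for the features. The high-dimensional theory of nonsmooth ALO has lost this property, because it draws the necessary smoothness from a Gaussian design [3, 4, 5, 6]. The designs used with the nuclear norm are far from Gaussian. In matrix completion each $X_j$ has one nonzero entry, and the observed pattern is often not random. For the LASSO, ALO fails on such designs.

We show that the nuclear norm behaves differently: the regularizer supplies the smoothness. Put $q=\min(p_1,p_2)$. A matrix of rank $r$ has about $r(p_1+p_2)$ parameters, but only $q$ singular values can cross the threshold at zero. Our results make this count effective.

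- For every design, ALO has weighted mean squared error $O(\sqrt{q/n})$ up to logarithms (Theorem 4.1). This holds for the formula of [1] itself (Proposition 5.1). No condition number enters the bound.
- For some designs the error is at least of order $q/n$ (Proposition 4.3). The threshold $n\gg q$ is therefore sharp. It is also mild, since a rank-one matrix already has at least $q$ parameters.
- For any norm whose dual ball has a self-concordant barrier with parameter $\nu\ll n$, a smoothed ALO formula is accurate for every design (Theorem 3.1).

### 1.2 Other Related Work

Rahnama Rad and Maleki [2] proved high-dimensional accuracy of ALO for smooth problems. Auddy et al. [3] treated the elastic net with Gaussian features.

The closest results are by Bellec [4, 5] and Lin et al. [6]. Bellec [5] allows any finite strongly convex penalty and losses with bounded Lipschitz scores. He obtains mean squared error $O(1/n)$ for Gaussian designs. Lin et al. treat group penalties with bounded group sizes, a ridge term and Gaussian designs, and mention the nuclear norm as a direction for further work. These papers cover more losses than we do and have faster rates under their assumptions. To our knowledge, no earlier result shows that ALO is accurate for a nonsmooth regularizer under every design when the degrees of freedom are proportional to $n$.

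Stephenson and Broderick [7] study the LASSO under conditions that keep its support fixed. Wilson, Kasy and Mackey [8] give deterministic bounds for nonsmooth penalties using a proximal Newton step, which for the squared loss is an exact refit. Nobel, LeJeune and Candès [9] reduce the cost of evaluating ALO. Stein's unbiased risk estimate for singular value thresholding [10] concerns in-sample error under Gaussian noise. Leave-one-out arguments also appear in matrix completion as a device for proving recovery [13].

We use several classical tools: the central path [14], the semidefinite form of the nuclear norm [15], and factorization of a semidefinite variable [16]. Bounding the volume of a semialgebraic graph by counting solutions is standard in tame geometry [17, 18]. Deducing smoothness from rates of approximation is the idea of Bernstein's inverse theorems [19].

### 1.3 Notation

We write $X$ for the design map, $X^\top$ for its adjoint and $\|X\|$ for its operator norm. Vectors carry the Euclidean norm and matrices the Frobenius inner product. The vector $y^{i\to t}$ is $y$ with its $i$th entry replaced by $t$, and $e_i$ is the $i$th basis vector. The letters $c,C$ denote positive absolute constants, which may change between lines.

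## 2 Preliminaries

### 2.1 Problem Description

All our problems have the form

$$
V(y)=\min_\beta\ \tfrac12\|y-X\beta\|^2+R(\beta), \tag{2}
$$

where $R$ is closed, convex and coercive, and $R\ge R(0)=0$. The design is deterministic unless stated otherwise. Let $\hat\beta$ be a minimizer, and let $\hat\beta^{/i}$ be a minimizer after observation $i$ is removed. The LOOCV prediction is $\hat y^{/i}=(X\hat\beta^{/i})_i$. Minimizers need not be unique, and our results hold for every measurable choice.

The only probabilistic condition is on the responses.

**Assumption A$(K,T)$.** We have $\mathbb E\|y\|^2<\infty$. There are numbers $c_1,\dots,c_n$ such that, given the other responses, $y_i$ has a density that is at most $K/T$ everywhere and at least $1/(KT)$ on $[c_i-2T,c_i+2T]$.

Necessarily $K\ge4$. For example, let $y_i=c_i+\xi_i$, with arbitrary $c_i$ and i.i.d. Gaussian, Laplace or $t_3$ noise. Then the assumption holds for every $T$, with $K$ depending only on $T$ and the noise law. Dependence and heteroscedasticity are also allowed.

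Let $I_i=[c_i-T,c_i+T]$, and let $[u]_i$ be the point of $I_i$ nearest to $u$. We measure the error of an approximation $u$ of $\hat y^{/i}$ by

$$
\mathrm{err}_i(u)=\mathbf 1\{y_i\in I_i\}\,\big|[u]_i-[\hat y^{/i}]_i\big| .
$$

Section 6.3 removes the clipping for bounded Lipschitz error functions.

### 2.2 Primal and Dual Correspondence

The residual $\theta(y)=y-X\hat\beta$ is unique. It equals $\nabla V(y)$, and it is the proximal map of $R^*(X^\top\cdot)$ at $y$. Hence $\theta$ is monotone and 1-Lipschitz, and $\theta(0)=0$. Its Jacobian $J$ exists almost everywhere and satisfies $0\preceq J\preceq I$. The leverage of observation $i$ is $1-J_{ii}$. From $X^\top\theta(y)\in\partial R(\hat\beta)$ we get, for every $\beta$,

$$
\tfrac12\|y-X\beta\|^2+R(\beta)\ \ge\ V(y)+\tfrac12\|\theta(y)-(y-X\beta)\|^2 . \tag{3}
$$

The function $\psi_i(t)=\theta_i(y^{i\to t})$ is nondecreasing and 1-Lipschitz. As observed in [1, Section 3], $\hat\beta^{/i}$ solves the full problem when $y_i$ is replaced by $\hat y^{/i}$. Thus $\psi_i(\hat y^{/i})=0$. The ALO prediction is the zero of the tangent to $\psi_i$ at $y_i$:

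$$
\tilde y^{/i}=y_i-\theta_i(y)/J_{ii}(y). \tag{4}
$$

If $J_{ii}=0$ we set $\tilde y^{/i}=y_i$. Accuracy therefore depends on how close $\psi_i$ is to a line.

**Lemma 2.1.** *Let $\ell(t)=a(t-u)$ with $a\ge0$, and put $b=|[u]_i-[\hat y^{/i}]_i|$. Then*

$$
ab\le\sup_{I_i}|\psi_i-\ell|,\qquad a^2b^3\le3\int_{I_i}(\psi_i-\ell)^2 .
$$

*Proof.* Suppose $[u]_i<[\hat y^{/i}]_i$. Then $u\le[u]_i$ and $[\hat y^{/i}]_i\le\hat y^{/i}$. For $t$ between the two clipped values, $\psi_i(t)\le0$ and $\ell(t)\ge a(t-[u]_i)$. Both bounds follow. The opposite order is symmetric. ∎

## 3 A First Result: Smoothed ALO for Any Norm

Let $R$ be a norm, with $\lambda$ absorbed into it. Then $\theta(y)$ is the projection of $y$ onto $\{\vartheta:X^\top\vartheta\in\mathcal B\}$, where $\mathcal B$ is the dual unit ball. Let $\phi$ be a $\nu$-self-concordant barrier for $\mathcal B$. We use two of its properties [14, Chapter 2]:

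$$
|D^3\phi[u,u,u]|\le2\big(D^2\phi[u,u]\big)^{3/2},\qquad \langle\nabla\phi(z),z'-z\rangle\le\nu\quad(z\in\operatorname{int}\mathcal B,\ z'\in\mathcal B). \tag{5}
$$

For $s>0$, let $\theta_s(y)$ minimize $\frac12\|\vartheta-y\|^2+s\phi(X^\top\vartheta)$. Its Jacobian is $J_s=(I+sX\nabla^2\phi\,X^\top)^{-1}$. Put $\tilde y_s^{/i}=y_i-\theta_{s,i}/J_{s,ii}$.

**Theorem 3.1.** *Under Assumption A$(K,T)$, take $s=T^2\sqrt{n/\nu}$. For every design,*

$$
\frac1n\sum_{i=1}^n\mathbb E\big[J_{s,ii}^2\,\mathrm{err}_i(\tilde y_s^{/i})^3\big]\le54\,KT^3\sqrt{\nu/n}.
$$

The comparison is with LOOCV for the original, unsmoothed estimator. The proof is in Appendix A.

For a norm $R(\beta)=\sum_g\|D_g\beta\|_*$, the dual ball is a linear image of a product of spectral norm balls. One may then take $\nu$ of the order of the sum of the smaller dimensions of the matrices $D_g\beta$ [14, Chapter 5]. This covers overlapping groups, Hankel nuclear norms and sums of nuclear norms of tensor unfoldings.

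## 4 Accuracy Without Smoothing

Theorem 3.1 needs a large $s$, whereas formula (4) corresponds to $s=0$. Closeness of $\theta_s$ and $\theta$ does not imply closeness of their derivatives. For an arbitrary design, $J$ could oscillate on very small scales. Our main theorem shows that such oscillations do not affect most observations.

### 4.1 Main Result

**Theorem 4.1.** *Consider (1) with any $X_1,\dots,X_n$, any $\lambda>0$ and any $\eta\ge0$. Under Assumption A$(K,T)$,*

$$
\frac1n\sum_{i=1}^n\mathbb E\big[J_{ii}^2\,\mathrm{err}_i(\tilde y^{/i})^2\big]\ \le\ CK^2T^2(\log\kappa)^2\sqrt{\frac{\min(p_1,p_2)}{n}},
$$

*where $\kappa=n+p_1+p_2+K+\|X\|^2+\eta+T/\lambda+\mathbb E\|y\|^2/T^2$.*

We deduce this from a result on semidefinite least squares. Let $A_1,\dots,A_n$ be symmetric $m\times m$ matrices. Write $\mathcal AP=(\langle A_j,P\rangle)_j$ and $\mathcal A^*\vartheta=\sum_j\vartheta_jA_j$, and consider

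$$
\min_{P\succeq0}\ F(y,P),\qquad F(y,P)=\tfrac12\|y-\mathcal AP\|^2+\lambda\operatorname{tr}P+\tfrac\eta2\|P\|_F^2 . \tag{6}
$$

**Theorem 4.2.** *Let $1\le\nu\le m$ be an integer such that $\operatorname{rank}(\mathcal A^*\vartheta)\le\nu$ for all $\vartheta$. The bound of Theorem 4.1 holds for (6), with $\nu$, $m$ and $\|\mathcal A\|$ in place of $\min(p_1,p_2)$, $p_1+p_2$ and $\|X\|$.*

The proofs occupy Appendices B–D. We decompose the variation of the slopes $\psi_i'$ into dyadic scales and use two estimates, stated here without logarithmic factors.

1. At scale $h$, the central path approximates $\theta$ within $\sqrt\nu\,h$ by a map that is analytic at that scale. The coarsest scales then contribute $\sqrt{\nu n}$ to the total squared error, and each further scale contributes $\nu$.
2. All scales below $2^{-L}$ together contribute at most $n/L$. The reason is that the Cholesky factor of the solution is an algebraic function of $y$, so it can be very sensitive in only a few directions.

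The total is $\sqrt{\nu n}+\nu L+n/L$, and we choose $L\approx\sqrt{n/\nu}$.

### 4.2 Sharpness

**Proposition 4.3.** *Let $2q\le n$, $\lambda=1$ and $0\le\eta\le1$. Let $y$ be uniform on $[-1,1]^n$, so that A$(4,\frac12)$ holds with $c_i=0$. There is a design for which*

$$
\frac1n\sum_i\mathbb E\big[J_{ii}^2\,\mathrm{err}_i(\tilde y^{/i})^2\big]\ge c\,\frac qn,\qquad \frac1n\sum_i\mathbb E\big[(y_i-\tilde y^{/i})^2-(y_i-\hat y^{/i})^2\big]\ge c\,\frac qn .
$$

Thus both the predictions and the risk estimate can fail when $q$ is proportional to $n$. This result and those of the next two sections are proved in Appendix E.

**Remark 4.4.** The weights $J_{ii}$ are computed as part of ALO, so the user can see which observations the theorem covers. When $\eta=0$, some such restriction is unavoidable even if $q\ll n$.

Observe the square blocks $Y_{11},Y_{12},Y_{22}$ of a $2\times2$ block matrix. Suppose the polar decompositions $Y_{aa}=O_aH_a$ satisfy $H_a\succ(\lambda+\|Y_{12}\|)I$. Then

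$$
\hat B=\begin{pmatrix}O_1&0\\0&O_2\end{pmatrix}\begin{pmatrix}H_1-\lambda I&O_1^\top Y_{12}\\Y_{12}^\top O_1&H_2-\lambda I\end{pmatrix}
$$

is optimal, because its residual is $\lambda$ times its polar factor. On a third of the observations, $\theta_i$ vanishes identically near $y$. There $J_{ii}=0$, and the LOOCV prediction is itself not unique.

## 5 Equivalence Between the Primal and Dual Formulas

The explicit nuclear norm formula in [1, Section 6.2] comes from the primal problem. There $\|B\|_*$ is replaced by $\sum_j(\sigma_j(B)^2+\epsilon^2)^{1/2}$, and the hat matrix is the limit of the smoothed hat matrices as $\epsilon\to0$. The equivalence with (4) is proved in [1] for smooth regularizers. The following statement supplies the case we need.

**Proposition 5.1.** *Let $R_k$ be finite convex functions with $\sup|R_k-R|\to0$, and let $J^{(k)}$ be the Jacobians of their residual maps. At almost every $y$ where $J^{(k)}(y)$ converges, its limit is $J(y)$.*

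Theorem 4.1 therefore applies to the formula of [1] wherever the limit defining it exists.

## 6 Applications

### 6.1 Matrix Completion

Take $X_j=e_{a_j}e_{b_j}^\top$. Theorem 4.1 covers every sampling pattern, with or without repeated entries, and every signal matrix of polynomial size. For square matrices with a constant fraction of entries observed, and $1/\lambda$ polynomial in $n$, the bound is $O(n^{-1/4}\log^2n)$ at fixed $K,T,\eta$. In this regime the fit can have degrees of freedom proportional to $n$, so ALO is estimating corrections of order one.

### 6.2 Group LASSO

Let $\beta\in\mathbb R^p$ have $G$ disjoint groups. Place group $g$ in its own rows of column $g$ of a $p\times G$ matrix, and arrange each feature vector in the same way. The nuclear norm of this matrix is $\sum_g\|\beta_g\|$. Setting the entries outside this block pattern to zero increases neither norm in (1). Hence the group LASSO is a case of (1) with $q=G$.

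ALO is therefore accurate for every design when $G\log^4\kappa=o(n)$, including when $p>n$. This complements [6], which treats groups of bounded size under Gaussian designs.

### 6.3 Risk Estimation and Parameter Tuning

Let $d(y,u)\in[0,1]$ be 1-Lipschitz in $u$, and define

$$
\mathrm{alo}_\lambda=\frac1n\sum_id(y_i,\tilde y^{/i}),\qquad \mathrm{loo}_\lambda=\frac1n\sum_id(y_i,\hat y^{/i}).
$$

Let $\Lambda$ be a finite set of tuning values, and compute $\kappa$ at its smallest element. Let $\pi_\lambda(\tau)$ be the observed fraction of indices with $J_{ii}<\tau$.

**Corollary 6.1.** *Suppose A$(K,T)$ holds with $c_i=0$ and $T\ge2$. For every design and every $\tau\in(0,1]$,*

$$
\mathbb E\max_{\lambda\in\Lambda}\big(|\mathrm{alo}_\lambda-\mathrm{loo}_\lambda|-\pi_\lambda(\tau)\big)_+\le\frac{CKT\log\kappa}{\tau}\Big(\frac{|\Lambda|^2q}{n}\Big)^{1/4}+\frac{16\,\mathbb E\|y\|^2}{n\tau^2T^2}.
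$$

*If $\eta>0$ and all $\|X_j\|_F\le1$, then $\pi_\lambda(\eta/(1+\eta))=0$ almost surely.*

With a ridge term, this gives a tuning guarantee for every distribution of bounded features. Let $\mathrm{risk}_\lambda$ be the expectation of $d(y_0,\langle X_0,\hat B\rangle)$ over a new observation $(X_0,y_0)$.

**Corollary 6.2.** *Fix $\eta>0$. Let $(X_j,y_j)$ be i.i.d. from a law that may depend on $n$, with $\|X_j\|_F\le1$. Suppose that, uniformly in $n$ and $X_j$, the conditional density of $y_j$ is bounded, has bounded second moment, and is bounded away from zero on each compact interval. Suppose also that $p_1$, $p_2$ and $1/\min\Lambda$ are at most polynomial in $n$, and that*

$$
|\Lambda|^2q\log^4n=o(n),\qquad|\Lambda|=o(n^{1/4}).
$$

*Then $\max_{\lambda\in\Lambda}|\mathrm{alo}_\lambda-\mathrm{risk}_\lambda|\to0$ in probability. In particular, a minimizer of $\mathrm{alo}_\lambda$ has risk $\min_{\lambda\in\Lambda}\mathrm{risk}_\lambda+o_P(1)$.*

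## 7 Discussion

Earlier results explain the accuracy of nonsmooth ALO through randomness of the design. We have identified a second sufficient reason, a barrier parameter that is small compared with $n$. It separates the nuclear norm from the LASSO and gives the threshold for accuracy over all designs, up to logarithms.

The worst-case rate lies between $q/n$ and $\sqrt{q/n}$, and we have not determined it. Our proofs use the squared loss and continuous responses, so they do not cover classification or discrete ratings. For $\eta=0$, the risk bound contains the observable term $\pi_\lambda(\tau)$. It would be useful to know which sampling patterns make this term small.

## A Proof of Theorem 3.1

We have $y-\theta_s=sX\nabla\phi(X^\top\theta_s)$. Since $\theta$ is a projection and $\theta_s$ is feasible, $\langle y-\theta,\theta_s-\theta\rangle\le0$. By (5),

$$
\|\theta-\theta_s\|^2=\langle y-\theta_s,\theta-\theta_s\rangle+\langle y-\theta,\theta_s-\theta\rangle\le\nu s .
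$$

Put $u=X^\top J_se_i$. Then $\partial_iJ_{s,ii}=-sD^3\phi[u,u,u]$ and $sD^2\phi[u,u]=(J_s-J_s^2)_{ii}\le1$. Hence $|\partial_iJ_{s,ii}|\le2/\sqrt s$.

Let $\ell_i$ be the tangent to $t\mapsto\theta_{s,i}(y^{i\to t})$ at $y_i$. If $y_i\in I_i$, this function is within $4T^2/\sqrt s$ of $\ell_i$ on $I_i$. The lower bound on the conditional densities gives

$$
\sum_i\mathbb E\Big[\mathbf 1\{y_i\in I_i\}\int_{I_i}(\psi_i-\ell_i)^2\Big]\le2KT\,\mathbb E\|\theta-\theta_s\|^2+\frac{64nT^5}{s}\le(2K+64)T^3\sqrt{\nu n}.
$$

Apply the second bound of Lemma 2.1 and use $K\ge4$. ∎

## B Properties of the Central Path

Appendices B, C and D.1 concern (6). If $\nu>n$, Theorem 4.2 follows from $\mathrm{err}_i\le2T$, so assume $\nu\le n$.

Dividing $y$, $\lambda$ and the $c_i$ by $2T$ divides all predictions by $2T$ and leaves $J$ unchanged. After doubling $K$ and $\kappa$, we may thus assume the following. We have $T=\frac12$. The conditional densities are at most $K$, and at least $1/K$ on $[c_i-1,c_i+1]$. Finally,

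$$
\kappa\ge\max\{e,\ n,\ m,\ K,\ \|\mathcal A\|^2+\eta,\ 1/\lambda,\ \mathbb E\|y\|^2\}.
$$

We shift the argument of $\psi_i$, so that now $\psi_i(t)=\theta_i(y^{i\to c_i+t})$. Define $\mathbb E_if=\mathbb E\int_{-1}^1f(y^{i\to c_i+t})\,dt$. For $f\ge0$,

$$
\mathbb E_if\le K\,\mathbb Ef,\qquad\mathbb E\big[\mathbf 1\{|y_i-c_i|\le1\}f\big]\le K\,\mathbb E_if . \tag{7}
$$

The law of $y_i$ given $y_1,\dots,y_{i-1}$ is a mixture of laws with density at most $K$. So $y$ has a joint density bounded by $K^n$.

For $s>0$, let $P_s(y)\succ0$ be the unique minimizer of $F(y,P)-s\log\det P$, and put $\theta_s=y-\mathcal AP_s$. It is characterized by

$$
S_s:=\lambda I-\mathcal A^*\theta_s+\eta P_s=sP_s^{-1}. \tag{8}
$$

It is smooth in $y$ by the implicit function theorem. The map $x\mapsto s/x-\eta x$ is strictly decreasing on $(0,\infty)$. Therefore $P_s$ is obtained by applying a scalar function to the symmetric matrix $\mathcal A^*\theta_s$.

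**Lemma B.1.** *For all $y$, we have $F(y,P_s)\le V(y)+ms$ and $\|\theta_s-\theta\|^2\le2\nu s$.*

*Proof.* Let $P$ solve (6). The matrix $S=\lambda I-\mathcal A^*\theta+\eta P$ satisfies $S\succeq0$ and $SP=0$. Convexity gives $F(y,P_s)-V(y)\le\langle S_s,P_s-P\rangle\le ms$. Also,

$$
\|\theta_s-\theta\|^2+\eta\|P_s-P\|_F^2=\langle P_s-P,S_s-S\rangle\le ms-\langle P_s,S\rangle .
$$

The space $\mathcal N=\ker(\mathcal A^*\theta)\cap\ker(\mathcal A^*\theta_s)$ has dimension $k\ge m-2\nu$. Since $S$ is the positive part of $\lambda I-\mathcal A^*\theta$, we have $Sv=\lambda v$ and $Pv=0$ for $v\in\mathcal N$. On this space $P_sv=av$, where $a>0$ and $\lambda a+\eta a^2=s$. Hence

$$
\langle P_s,S\rangle+\eta\|P_s-P\|_F^2\ge k(\lambda a+\eta a^2)=ks .
$$

It follows that $\|\theta_s-\theta\|^2\le(m-k)s\le2\nu s$. ∎

**Lemma B.2.** *Let $s=36\delta^2$ with $\delta>0$. For all $y$, all $i$ and all integers $r\ge1$, we have $|\partial_i^r\theta_{s,i}(y)|\le6\delta\,(r/\delta)^r$.*

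*Proof.* Fix $P=P_s(y)$, and seek $P_s(y+te_i)$ in the form $P^{1/2}(I+Z)P^{1/2}$. On symmetric matrices define

$$
\mathcal CZ=s^{-1/2}\mathcal A(P^{1/2}ZP^{1/2}),\qquad\mathcal MZ=Z+\mathcal C^*\mathcal CZ+(\eta/s)PZP .
$$

Subtract (8) at $y$ from (8) at $y+te_i$, multiply on both sides by $P^{1/2}$, and divide by $s$. The result is

$$
Z=\mathcal M^{-1}\big(ts^{-1/2}\mathcal C^*e_i+Z^2(I+Z)^{-1}\big). \tag{9}
$$

Since $\mathcal M\succeq I+\mathcal C^*\mathcal C$, the operators $\mathcal M^{-1}$, $\mathcal M^{-1}\mathcal C^*$ and $\mathcal C\mathcal M^{-1}\mathcal C^*$ have norm at most 1.

Now let $t$ be complex with $|t|\le\delta$, and let $Z$ be complex symmetric with $\|Z\|_F\le\frac14$. By its power series, $Z^2(I+Z)^{-1}$ has norm at most $\frac1{12}$ and Lipschitz constant at most $\frac79$ on this ball. The right side of (9) is thus a contraction of the ball. Its fixed point $Z(t)$ is a uniform limit of holomorphic iterates. For real $t$ it is real and $I+Z\succ0$, so it gives $P_s(y+te_i)$.

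Consequently $\theta_s(y+te_i)-\theta_s(y)=te_i-\sqrt s\,\mathcal CZ(t)$ extends holomorphically to $|t|<\delta$. Its norm is at most $2|t|+\sqrt s/12\le6\delta$. Cauchy's estimate finishes the proof. ∎

## C The Jacobian at Fine Scales

Fix $0<\varepsilon\le1/m$. Let $P_\varepsilon(y)=L(y)L(y)^\top$ be the Cholesky factorization, with $L$ lower triangular with positive diagonal. Let $D(y)$ be the derivative of $L$, viewed as a linear map on $\mathbb R^n$. Let $N_\rho(y)$ be the number of its singular values larger than $\rho$.

**Lemma C.1.** *For $\rho>1$ we have $\mathbb EN_\rho\le Cn\log\kappa/\log\rho$, uniformly in $\varepsilon$.*

*Proof.* The map $\Phi(y)=(y,L(y))$ has $n+m(m+1)/2\le2\kappa^2$ coordinates. Let $\Phi_U$ consist of a set $U$ of $n$ of them. We first show that every fiber $\Phi_U^{-1}(z)$ has at most

$$
N_*=\big(4m(\nu+1)\big)^{n+\nu+1}
$$

connected components. We use Milnor's theorem [17, Theorem 2]: the common real zero set of any number of polynomials of degree at most $k$ in $l$ variables has at most $k(2k-1)^{l-1}$ components.

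Introduce variables $(\vartheta,\alpha)\in\mathbb R^n\times\mathbb R^{\nu+1}$, and put

$$
P(\vartheta,\alpha)=\sum_{k=0}^\nu\alpha_k(\mathcal A^*\vartheta)^k,\qquad y(\vartheta,\alpha)=\vartheta+\mathcal AP(\vartheta,\alpha).
$$

For $a\ge b$, let $\mu_{ab}$ be the minor of $P$ with rows $1,\dots,b-1,a$ and columns $1,\dots,b$. Set $\mu_{00}=1$. If $P\succ0$, its Cholesky entries are $\mu_{ab}/\sqrt{\mu_{b-1,b-1}\mu_{bb}}$. Let $\mathcal Z$ be the real variety defined by

$$
(\lambda I-\mathcal A^*\vartheta+\eta P)P=\varepsilon I,\qquad y_j(\vartheta,\alpha)=z_j,\qquad\mu_{ab}^2=z_{ab}^2\,\mu_{b-1,b-1}\mu_{bb},
$$

where $j$ and $(a,b)$ range over the coordinates in $U$. All degrees are at most $2m(\nu+1)$, so $\mathcal Z$ has at most $N_*$ components.

Let $\mathcal Z_+$ be the part of $\mathcal Z$ where $P\succ0$ and each selected $\mu_{ab}$ has the sign of $z_{ab}$. On $\mathcal Z$ the matrix $P$ is invertible, so its signature is locally constant. Where $P\succ0$, each selected $\mu_{ab}$ vanishes everywhere or nowhere, according to whether $z_{ab}=0$. Thus $\mathcal Z_+$ is a union of components of $\mathcal Z$.

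By (8), the continuous map $y(\cdot,\cdot)$ sends $\mathcal Z_+$ into the fiber. It is onto: $\mathcal A^*\theta_\varepsilon$ has at most $\nu+1$ distinct eigenvalues, so $P_\varepsilon$ is a polynomial in it of degree at most $\nu$. This proves the bound on the components.

Points of a fiber at which $\nabla\Phi_U$ is invertible are isolated, so there are at most $N_*$ of them. The area formula gives

$$
\int|\det\nabla\Phi_U(y)|\prod_{u\in U}\frac1{1+\Phi_u(y)^2}\,dy\le\pi^nN_* .
$$

By Lemma B.1, $\lambda\|L\|_F^2\le F(y,P_\varepsilon)\le\frac12\|y\|^2+1$. Hence $1+\|\Phi(y)\|^2\le b(y)$, where $b(y)=(1+1/\lambda)(1+\|y\|^2)$. By the Cauchy–Binet formula,

$$
\rho^{N_\rho}\le\det(I+D^\top D)^{1/2}\le\sum_U|\det\nabla\Phi_U| .
$$

There are at most $(2\kappa^2)^n$ sets $U$, and the density of $y$ is at most $K^n$. Therefore $\mathbb E[\rho^{N_\rho}b^{-n}]\le(2\pi K\kappa^2)^nN_*$. Jensen's inequality yields

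$$
(\log\rho)\,\mathbb EN_\rho\le n\log(2\pi K\kappa^2)+\log N_*+n\log\mathbb Eb\le Cn\log\kappa .\qquad∎
$$

**Lemma C.2.** *Let $\rho\ge\kappa$ and $h=\rho^{-3}$. Put $Q_i(y)=\big(\theta_i(y+he_i)-\theta_i(y-he_i)\big)/(2h)$. Then*

$$
\sum_i\mathbb E_i(J_{ii}-Q_i)^2\le CKn\,\frac{\log\kappa}{\log\rho}.
$$

*Proof.* Fix $y$ and $i$. Write $P=P_\varepsilon(y)$, $S=\varepsilon P^{-1}$, $J^\varepsilon=\nabla\theta_\varepsilon(y)$ and $H=I-J^\varepsilon$. Split $e_i=v+w_i$, where $w_i$ is the projection of $e_i$ onto the span of the right singular vectors of $D$ with singular value larger than $\rho$. Then $\sum_i\|w_i\|^2=N_\rho$. The lower triangular matrix $\Delta=Dv$ satisfies $\|\Delta\|_F\le\rho$.

*Step 1: the linearized optimality condition.* The derivative of $P_\varepsilon$ along $v$ is $\dot P=\Delta L^\top+L\Delta^\top$, and $\mathcal A\dot P=Hv$. Differentiating (8) gives

$$
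\mathcal A^*\mathcal A\dot P+\eta\dot P+\varepsilon P^{-1}\dot PP^{-1}=\mathcal A^*v .
$$

The same equation holds for every direction, and shows that $H$ is symmetric with $0\preceq H\preceq I$. The matrix $Z=L^{-1}\Delta$ is triangular, so $\operatorname{tr}Z^2\ge0$. Hence

$$
\varepsilon\langle\dot P,P^{-1}\dot PP^{-1}\rangle=\varepsilon\|Z+Z^\top\|_F^2\ge2\varepsilon\|Z\|_F^2=2\langle S,\Delta\Delta^\top\rangle .
$$

Pairing the differentiated equation with $\dot P$, we obtain

$$
\|Hv\|^2+\eta\|\dot P\|_F^2+2\langle S,\Delta\Delta^\top\rangle\le v^\top Hv . \tag{10}
$$

*Step 2: a feasible trial point.* Put

$$
P^{(t)}=(L+t\Delta)(L+t\Delta)^\top=P+t\dot P+t^2\Delta\Delta^\top\succeq0 .
$$

Let $\bar F$ be the average of $F(y+te_i,P^{(t)})$ over $t=\pm h$. Since $F$ is quadratic and the odd powers of $t$ cancel,

$$
\begin{aligned}
\bar F=F(y,P)&+\frac{h^2}2\Big(\|e_i-Hv\|^2+\eta\|\dot P\|_F^2+2\langle S,\Delta\Delta^\top\rangle\Big)\\
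&+\frac{h^4}2\Big(\|\mathcal A(\Delta\Delta^\top)\|^2+\eta\|\Delta\Delta^\top\|_F^2\Big).
\end{aligned}
$$

By (10), the first bracket is at most $1-2e_i^\top Hv+v^\top Hv=J^\varepsilon_{ii}+w_i^\top Hw_i$. With Lemma B.1 this gives

$$
\bar F\le V(y)+m\varepsilon+\frac{h^2}2\big(J^\varepsilon_{ii}+\|w_i\|^2+\kappa h^2\rho^4\big). \tag{11}
$$

*Step 3: comparison with the exact solution.* Let $\xi_t$ be the $i$th coordinate of $\theta(y+te_i)-(y+te_i-\mathcal AP^{(t)})$. Then

$$
\frac{\xi_h-\xi_{-h}}{2h}=Q_i-J^\varepsilon_{ii}-(Hw_i)_i .
$$

Put $W_i=\big(V(y+he_i)+V(y-he_i)-2V(y)\big)/h^2$. By (3),

$$
\bar F\ge V(y)+\frac{h^2}2W_i+\frac{\xi_h^2+\xi_{-h}^2}4\ge V(y)+\frac{h^2}2\Big(W_i+\big(Q_i-J^\varepsilon_{ii}-(Hw_i)_i\big)^2\Big).
$$

Combine this with (11), using $|(Hw_i)_i|\le\|w_i\|$ and $\kappa h^2\rho^4\le1/\rho$. For every $y$,

$$
(Q_i-J^\varepsilon_{ii})^2\le2(J^\varepsilon_{ii}-W_i)+4\|w_i\|^2+\frac2\rho+\frac{4m\varepsilon}{h^2}. \tag{12}
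$$

*Step 4: integration along the $i$th coordinate.* Fix the other responses and integrate over $t=y_i-c_i\in[-1,1]$. By Lemma B.1,

$$
\int J^\varepsilon_{ii}\,dt\le\psi_i(1)-\psi_i(-1)+2\sqrt{2\nu\varepsilon}.
$$

Since $\nabla V=\theta$, the function $W_i$ is the convolution of $\psi_i'$ with the triangular probability density on $[-h,h]$. As $0\le\psi_i'\le1$, we have $\int W_i\,dt\ge\psi_i(1)-\psi_i(-1)-h$. Thus (7) and (12) give, as $\varepsilon\to0$,

$$
\sum_i\mathbb E_i(Q_i-J^\varepsilon_{ii})^2\le4K\,\mathbb EN_\rho+\frac{6n}\rho+o(1).
$$

Along each coordinate line, $\theta_{\varepsilon,i}\to\theta_i$ uniformly and the derivatives are bounded. Hence $J^\varepsilon_{ii}\to J_{ii}$ weakly in $L^2[-1,1]$. Weak lower semicontinuity of the norm, Fatou's lemma and Lemma C.1 complete the proof. ∎

## D Proofs of the Main Theorems

### D.1 Proof of Theorem 4.2

Let $f_k$ be the coefficients of a function $f$ in the orthonormal Legendre basis of $L^2[-1,1]$. If $f^{(r-1)}$ is Lipschitz, then

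$$
\sum_{k\ge r}\frac{(k+r)!}{(k-r)!}f_k^2=\int_{-1}^1(1-t^2)^rf^{(r)}(t)^2\,dt . \tag{13}
$$

This is Parseval's identity for the $r$th derivatives of the Legendre polynomials, which form a complete orthogonal system for the weight $(1-t^2)^r$. For $k\ge r$ we also have

$$
\frac{(k+r)!}{(k-r)!}\ge k^r(k/e)^r\ge(k/2)^{2r}.
$$

Put $a_k^2=\sum_i\mathbb E(\psi_i)_k^2$. Let $\gamma_i$ be the slope of the linear part of the expansion of $\psi_i$. It depends only on the responses other than $y_i$. By (13) with $r=1$,

$$
\Gamma:=\sum_i\mathbb E\int_{-1}^1(1-t^2)\big(\psi_i'(t)-\gamma_i\big)^2dt=\sum_{k\ge2}k(k+1)a_k^2 .
$$

We show that $\Gamma\le CK\sqrt{\nu n}\log^2\kappa$. Fix $\rho\ge\kappa$, and set $h=\rho^{-3}$ and $M=\lceil\rho^4\rceil$.

*Degrees above $M$.* Let $\Psi_i$ be an antiderivative of $Q_i$ along the $i$th coordinate. Then $|\Psi_i''|\le1/(2h)$. Apply (13) with $r=1$ to $\psi_i-\Psi_i$, and with $r=2$ to $\Psi_i$. By Lemma C.2,

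$$
\sum_{k>M}k(k+1)a_k^2\le2\sum_i\mathbb E_i(J_{ii}-Q_i)^2+\frac n{h^2M^2}\le CKn\frac{\log\kappa}{\log\rho}. \tag{14}
$$

*Degrees up to $M$.* Put $E_k=\sum_{j\ge k}a_j^2$ and $\omega=n/\nu\ge1$. Split $\theta=(\theta-\theta_s)+\theta_s$ with $s=36\delta^2$. Bound the first part by (7) and Lemma B.1, and the second by (13) and Lemma B.2. For $1\le r\le k$ this gives

$$
E_k\le144\,\delta^2\Big(K\nu+n\Big(\frac{2r}{k\delta}\Big)^{2r}\Big).
$$

The choice $\delta=2r\omega^{1/(2r)}/k$ yields $E_k\le CK\nu r^2\omega^{1/r}/k^2$.

Take $r=\min(k,r_0)$, where $r_0=\lceil2+\log\omega\rceil$. Then $\omega^{1/r_0}\le e$. Treating $k=2$, $3\le k\le r_0$ and $k>r_0$ separately,

$$
\sum_{k=2}^Mk(k+1)a_k^2\le3\sum_{k=2}^MkE_k\le CK\nu\big(\omega^{1/2}+r_0^2\omega^{1/3}+r_0^2\log M\big). \tag{15}
$$

*Choice of $\rho$.* We have $r_0^2\omega^{1/3}\le C\omega^{1/2}$. So (14) and (15) give

$$
\Gamma\le CK\Big(\sqrt{\nu n}+\nu r_0^2\log\rho+n\frac{\log\kappa}{\log\rho}\Big).
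$$

Choose $\log\rho=3\sqrt\omega\,(\log\kappa)/r_0$. This is allowed because $r_0\le3\sqrt\omega$. Since $r_0\le C\log\kappa$, we obtain $\Gamma\le CK\sqrt{\nu n}\log^2\kappa$.

*From slopes to predictions.* Suppose $y_i\in I_i$, an interval of length one. On this interval the tangent at the observed response differs from $\psi_i$ by at most $\int_{-1/2}^{1/2}|\psi_i'(t)-J_{ii}(y)|\,dt$. Lemma 2.1 therefore gives

$$
J_{ii}\,\mathrm{err}_i(\tilde y^{/i})\le\int_{-1/2}^{1/2}|\psi_i'(t)-\gamma_i|\,dt+|J_{ii}(y)-\gamma_i| .
$$

This also holds trivially when $J_{ii}=0$. Square, take expectations on $\{y_i\in I_i\}$, and apply (7) to the last term. Since $1-t^2\ge\frac34$ for $|t|\le\frac12$,

$$
\sum_i\mathbb E\big[J_{ii}^2\,\mathrm{err}_i(\tilde y^{/i})^2\big]\le\tfrac83(1+K)\,\Gamma\le CK^2\sqrt{\nu n}\,\log^2\kappa .
$$

Divide by $n$ and undo the rescaling. ∎

### D.2 Proof of Theorem 4.1

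Let $m=p_1+p_2$, and put

$$
A_j=\begin{pmatrix}0&X_j\\X_j^\top&0\end{pmatrix},\qquad P=\frac12\begin{pmatrix}W_1&B\\B^\top&W_2\end{pmatrix}.
$$

Then $\langle A_j,P\rangle=\langle X_j,B\rangle$, $\|\mathcal A\|^2=2\|X\|^2$ and $\operatorname{rank}(\mathcal A^*\vartheta)\le2q$.

If $P\succeq0$, then $\operatorname{tr}P\ge\|B\|_*$ [15]. The matrix $P'$ obtained by changing $B$ to $-B$ is also positive semidefinite, so

$$
\|P\|_F^2-\|B\|_F^2=\langle P,P'\rangle\ge0 .
$$

Both inequalities are equalities for the feasible choice $W_1=(BB^\top)^{1/2}$, $W_2=(B^\top B)^{1/2}$. Minimizing (6) over $W_1,W_2$ thus gives exactly (1), and the same holds after any observation is removed. The two problems have the same residual map and the same sets of LOOCV predictions. Apply Theorem 4.2 with $\nu=2q$. ∎

## E Remaining Proofs

### E.1 Proof of Proposition 4.3

For $k\le q$, let $X_{2k-1}=X_{2k}=e_ke_k^\top$, and let any remaining $X_j$ be zero. Deleting off-diagonal entries increases neither norm in (1), so the problem separates into $q$ scalar problems.

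Consider the first pair. Its fitted value is

$$
\frac{\operatorname{sign}(y_1+y_2)\,(|y_1+y_2|-1)_+}{2+\eta}.
$$

Since $|y_2|\le\lambda$, we always have $\hat y^{/1}=0$. If $|y_1+y_2|<1$, then $\tilde y^{/1}=0$. If $y_1+y_2>1$, then $y_1>0$ and

$$
J_{11}=\frac{1+\eta}{2+\eta}\ge\frac12,\qquad\tilde y^{/1}=\frac{y_2-1}{1+\eta}\le0 .
$$

The case $y_1+y_2<-1$ is symmetric. Thus $y_i\tilde y^{/i}\le0$ almost surely for every $i$, and

$$
(y_i-\tilde y^{/i})^2-(y_i-\hat y^{/i})^2\ge(\tilde y^{/i})^2 .
$$

The event $y_1\in(0.4,0.5)$, $y_2\in(0.6,0.7)$ has probability $1/400$. On it, $\tilde y^{/1}\in[-0.4,-0.15]$. Summing over the pairs proves both bounds. ∎

### E.2 Proof of Proposition 5.1

A minimizer for $R_k$ is within $2\sup|R_k-R|$ of optimal for (2). By (3), the residual maps converge uniformly to $\theta$. Their Jacobians are bounded and converge to $J$ in the sense of distributions, hence weak-* in $L^\infty$.

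Let $U$ be a bounded measurable set on which $J^{(k)}$ converges pointwise. By dominated convergence, $\int_U\lim_kJ^{(k)}=\int_UJ$. Since $U$ is arbitrary, the claim follows. ∎

### E.3 Proof of Corollary 6.1

Fix $\lambda$. Suppose $J_{ii}\ge\tau$ and $|y_i|+|\theta_i|/\tau\le T/2$. Then $y_i\in I_i$ and $|\tilde y^{/i}|\le T-1$, so

$$
|d(y_i,\tilde y^{/i})-d(y_i,\hat y^{/i})|\le\min\{1,|\tilde y^{/i}-\hat y^{/i}|\}\le J_{ii}\,\mathrm{err}_i(\tilde y^{/i})/\tau .
$$

Because $\|\theta\|\le\|y\|$, at most $16\|y\|^2/(\tau T)^2$ indices violate the second condition. By Cauchy–Schwarz,

$$
|\mathrm{alo}_\lambda-\mathrm{loo}_\lambda|\le\pi_\lambda(\tau)+\frac1\tau\Big(\frac1n\sum_iJ_{ii}^2\,\mathrm{err}_i(\tilde y^{/i})^2\Big)^{1/2}+\frac{16\|y\|^2}{n\tau^2T^2}.
$$

Inside the square root, bound the maximum over $\Lambda$ by the sum. Jensen's inequality and Theorem 4.1 give the first claim.

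For the second, increase $y_i$ by $t>0$. Let $\Delta$ and $u$ be the resulting changes in $\hat B$ and $\theta$. Strong convexity of the regularizer gives

$$
\eta\|\Delta\|_F^2\le\langle u,X\Delta\rangle=\langle u,te_i-u\rangle\le u_i(t-u_i).
$$

Also $0\le t-u_i=\langle X_i,\Delta\rangle\le\|\Delta\|_F$. Hence $u_i\ge\eta t/(1+\eta)$, and so $J_{ii}\ge\eta/(1+\eta)$. ∎

### E.4 Proof of Corollary 6.2

Condition on the design and apply Corollary 6.1 with $\tau=\eta/(1+\eta)$. For fixed $T$, the constant $K$ does not depend on $n$, and $\log\kappa=O(\log n)$. Letting $n\to\infty$ and then $T\to\infty$ shows that $\mathbb E\max_\Lambda|\mathrm{alo}_\lambda-\mathrm{loo}_\lambda|\to0$.

It remains to compare LOOCV with the risk. Let $\Delta=\hat B-\hat B^{/1}$. For a symmetric algorithm and a 1-Lipschitz error function with values in $[0,1]$, the stability inequality [20, Lemma 9] gives

$$
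\mathbb E(\mathrm{loo}_\lambda-\mathrm{risk}_\lambda)^2\le C\big(n^{-1}+\mathbb E|\langle X_0,\Delta\rangle|\big).
$$

The objective without observation 1 has subgradient $\theta_1X_1$ at $\hat B$ and $0$ at $\hat B^{/1}$. Therefore

$$
\sum_{j\ge2}\langle X_j,\Delta\rangle^2+\eta\|\Delta\|_F^2\le|\theta_1|\,\|\Delta\|_F .
$$

Let $\Sigma$ be the second moment matrix of the vectorized features, and let $\hat\Sigma$ be its empirical version from $X_2,\dots,X_n$. The last display implies

$$
\mathbb E\big[\langle X_0,\Delta\rangle^2\mid\text{data}\big]\le\theta_1^2\Big(\frac1{\eta(n-1)}+\frac{\|\hat\Sigma-\Sigma\|_F}{\eta^2}\Big).
$$

We have $\mathbb E\|\hat\Sigma-\Sigma\|_F\le(n-1)^{-1/2}$. By exchangeability and $\|\theta\|\le\|y\|$, we also have $\mathbb E\theta_1^2\le\mathbb Ey_1^2$. Cauchy–Schwarz gives $\mathbb E|\langle X_0,\Delta\rangle|=O(n^{-1/4})$, uniformly in $\lambda$. Hence

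$$
\mathbb E\max_{\lambda\in\Lambda}(\mathrm{loo}_\lambda-\mathrm{risk}_\lambda)^2=O(|\Lambda|n^{-1/4})\to0 .\qquad∎
$$
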